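# Minimax inference for threshold modified treatment policies with arbitrarily many strata

Claude

*Autonomous unpublished manuscript*

## Abstract

The lower-threshold clamp raises every dose below δ to δ. CausalSmith [2026] found the minimax rate $r_n$ for the mean outcome under this policy, with β-Hölder regressions and treatment densities of order $a^\kappa$. That result requires a fixed number of strata, each of mass bounded below. This paper removes both requirements.

We bound the minimax risk and honest expected length uniformly in the sample size $n$, the number of strata $J$ and the threshold δ. The upper and lower bounds agree up to a power of $\log n$ in every regime. For $\beta\ge\kappa+2$ they agree up to constants, and the rate is
$$r_n+\delta^{\kappa+2}\min\{1,\ J/(n\log n)\}.$$
At a fixed threshold we find the exact order of the largest $J$ for which $r_n$ remains attainable, and show that consistency is possible exactly when $J=o(n\log n)$. For rough regressions or balanced strata, the rate beyond that largest $J$ contains a factor $\exp(-c\sqrt{\log n})$, whose constant we identify.

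## 1 Introduction

A modified treatment policy assigns each unit a function of the dose it would have taken anyway. The clamp $a\mapsto\max\{a,\delta\}$ is a basic example. Its mean outcome is
$$\theta_\delta(P)=\mathbb E[Y\mathbf 1\{A>\delta\}]+\sum_{x=1}^J P(X=x,A\le\delta)\,\mu_x(\delta),$$
where $X$ is the confounder stratum and $\mu_x$ is the outcome regression. Theorems 1 and 2 of CausalSmith [2026] show that the minimax risk and honest length have order
$$r_n=n^{-1/2}+\delta^{\kappa+1}h_n^\beta,\qquad nh_n^{2\beta+1}(\delta+h_n)^\kappa=1. \tag{1}$$
The constants there depend on $J$ and on a floor $p_{\min}$ for the stratum masses. Crossing a few categorical confounders already produces many strata of very unequal size, and most of them may contain no dose near δ.

Theorem 1 below covers every $J$ and arbitrary masses. It places the nonparametric term of (1) at the start of an explicit sequence $M_1,M_2,\dots$. Roughly, $M_k$ is the size of a change in the target that stays undetectable when any evidence for it requires $k$ observations from one stratum. Confining the evidence in this way shrinks the change by a factor $\rho^k$, where ρ is determined by the density envelope. Up to logarithms, the minimax rate is
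$$r_n+\sup_{k\ge1}\rho^kM_k+\delta^{\kappa+1+\min(\beta,1)}\min\Big\{1,\frac{J}{n\log n}\Big\}.$$

Three further theorems make this explicit.

- Theorem 2 gives the rate up to constants when $\beta\ge\kappa+2$, and for all $\beta>1$ when δ is bounded away from zero.
- Theorem 3 gives the full phase diagram. It has transitions at $\beta=1$ and $\beta=\kappa+2$, neither of which occurs for fixed $J$.
- Theorem 4 treats fixed thresholds. With Theorem 2, it shows exactly how many strata can be adjusted for at no cost in rate.

**Standing conditions.** We fix $\beta,L>0$, $\kappa\ge0$, $0<c_-<\kappa+1<c_+$, $\bar\delta\in(0,1)$ and $\alpha\in(0,1/2)$. Unless stated otherwise, the positive constants $c,C$ and those implicit in ≍ depend only on these quantities. The values $n\ge3$, $J\ge1$ and $\delta\in(0,\bar\delta]$ are arbitrary and known.

Section 2 reviews earlier work, Section 3 defines the model, and Section 4 constructs the procedures. Sections 5 and 6 state the results and their causal reading, and Section 7 lists what remains open. The proofs are in the appendices.

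## 2 Related work

Modified treatment policies were developed by Díaz Muñoz and van der Laan [2012] and Haneuse and Rotnitzky [2013]. The model and target used here come from CausalSmith [2026], who build on the degenerate-design theory of Gaïffas [2005]. To our knowledge, theirs is the only earlier minimax analysis of the clamp. Bonvini and Kennedy [2026] study dose-response estimation under conditions on the nuisance functions, whereas nothing here relates one stratum to another.

The closest results with many strata concern binary treatments. Zeng et al. [2024] proved the lower bound $n^{-1/2}+J/(n\log n)$ for the average treatment effect. Tan and Syrgkanis [2026] report a matching estimator that separates heavy and light strata with a pilot sample. Our $J/(n\log n)$ term is the counterpart of theirs. A continuous dose adds a range of scales at which confounding can hide, and these can dominate by a power of $n$. The resulting term $(J/n)^\beta$ resembles the discretization error for functional data in Cai and Yuan [2011].

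Several tools are borrowed. Polynomial approximation and its dual, moment matching, go back to Lepski et al. [1999]. Poisson sampling, factorial-moment estimators, Chebyshev count weights and the $1/z$ change of measure follow Jiao et al. [2015] and Wu and Yang [2016, 2019]. Corrections whose order varies with the resolution appear in Robins et al. [2008].

Factors of the form $\exp(-c\sqrt{\log n})$ are known from functional estimation under a rough random design. See Aronow and Lopatto [2026], whose lower bound also matches local moments under a common random design, and see Dobriban et al. [2026] for that problem. The reductions to testing follow Low [1997] and Tsybakov [2009].

The new ingredients are a ladder of imputed outcomes that interpolates between $\mathbb EY$ and the clamp mean, a rule choosing the polynomial degree for each stratum and scale, and a prior under which slope and level perturbations cancel in the data but not in the target.

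## 3 Setup and assumptions

We observe $n$ independent copies of $(X,A,Y)\in\{1,\dots,J\}\times[0,1]^2$. Write $p_x=P(X=x)$ and $\ell=\lceil\beta\rceil-1$. The following conditions apply to every stratum with $p_x>0$.

**Assumption 1** (Polynomial thinning). *Given $X=x$, the treatment has a density satisfying $c_-a^\kappa\le\pi_x(a)\le c_+a^\kappa$ almost everywhere on $[0,1]$.*

**Assumption 2** (Hölder regression). *The regression $\mu_x(a)=\mathbb E[Y\mid X=x,A=a]$ takes values in $[0,1]$ and, for all $a,a'\in[0,1]$,*
$$\Big|\mu_x(a')-\sum_{i\le\ell}\mu_x^{(i)}(a)(a'-a)^i/i!\Big|\le L|a'-a|^\beta .$$

**Definition 1** (Models and criteria). *The class $\mathcal M_J$ contains all laws satisfying Assumptions 1 and 2. Its balanced subclass $\mathcal M_J^{\rm bal}$ also requires $p_x\ge1/(4J)$ for all $x$. Over either class, $R^\star$ is the minimax value of $\mathbb E|\hat\theta-\theta_\delta(P)|$, and $L^\star$ is the minimax expected length of intervals with uniform coverage $1-\alpha$. The symbol $\mathcal R$ stands for either criterion, taken over $\mathcal M_J$ by default.*

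The strict inequalities $c_-<\kappa+1<c_+$ exclude only a trivial case. Equality on either side forces $\pi_x(a)=(\kappa+1)a^\kappa$ for all $x$. The strata can then be pooled, and the rate is $r_n$ for every $J$.

**Definition 2** (Rates). *Let $h_n\in(0,1]$ and $r_n$ be given by (1). For $h\in(0,1]$ put*
$$w(h)=h(\delta+h)^\kappa,\quad t(h)=\min\{1,\delta/h\},\quad \omega(h)=\delta^{\kappa+1}h^\beta t(h),\quad s(h)=h^{2\beta}t(h)^{\kappa+1},$$
*and $\omega^*=\sup_h\omega(h)=\delta^{\kappa+1+\min(\beta,1)}$. For integers $k\ge1$ put*
$$m_k(h)=\omega(h)\min\Big\{1,\frac{J\{Js(h)\}^{-1/k}}{nw(h)}\Big\},\qquad M_k=\sup_{0<h\le1}m_k(h).$$
*With $\rho=(\sqrt{c_+}-\sqrt{c_-})/(\sqrt{c_+}+\sqrt{c_-})$, define*
$$\Psi^-=\sup_{k\ge1}k^{-1}\rho^kM_k,\qquad \Psi^+=\sum_{k\ge1}k^{\ell+2}\rho^kM_k,$$
$$\Lambda^-=\omega^*\min\Big\{1,\frac J{n\log n}\Big\},\qquad \Lambda^+=\sup_{0<h\le1}\omega(h)\min\Big\{1,\frac{J\log^4n}{n},\frac{J}{nw(h)\log n}\Big\}.$$

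Here $w(h)$ is the design mass of a window of width $h$ at the threshold. The quantity $\omega(h)$ is the effect on $\theta_\delta-\mathbb EY$ of a Hölder perturbation of that width.

## 4 Estimation and honest intervals

The estimator starts from the sample mean $\bar Y$ and adds corrections at shrinking scales.

**Definition 3** (Imputation ladder). *Let $H_0=1-\bar\delta$ if $\beta>1$, and $H_0=(1-\bar\delta)\delta$ if $\beta\le1$. Put $H_j=3^{-j}H_0$ and form the disjoint cells*
$$I_*=[0,\delta],\qquad I_j=[\delta+H_j/2,\ \delta+H_j]\quad(j\ge0).$$
*Given one point $(a_i,y_i)\in I_i\times[0,1]$ from each cell, let $\mathsf P_j$ be the polynomial of degree at most ℓ through the points with indices $j,\dots,j+\ell$. Set $F_{-1}=y_*$ and*
$$F_j=\begin{cases}y_*+\mathsf P_j(\delta)-\mathsf P_j(a_*),&H_j>\delta,\\ \mathsf P_j(\delta),&H_j\le\delta.\end{cases}$$

Each $F_j$ imputes the outcome of a clamped unit. The increment $F_j-F_{j-1}$ uses $I_*$ and the cells indexed by $\mathcal I_j=\{i\ge0:j-1\le i\le j+\ell\}$. It can be computed only in strata where all these cells are occupied. The weights below compensate for the other strata.

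Let $T_q$ be the Chebyshev polynomials. For $0<v_-<v_+$ and $\varrho=(\sqrt{v_+}-\sqrt{v_-})/(\sqrt{v_+}+\sqrt{v_-})$, the Poisson kernel identity gives
$$\frac1v=\sum_{q\ge0}\frac{(2-\mathbf 1\{q=0\})\varrho^q}{\sqrt{v_-v_+}}\,T_q\Big(\frac{v_++v_--2v}{v_+-v_-}\Big),\qquad v\in[v_-,v_+]. \tag{2}$$
Let $e_q(v)$ denote the $q$th term when $v_\pm=c_\pm e^{\pm1/\log n}$. With $D=\lceil c_1\log n\rceil$, also define
$$\Phi(v)=\Big\{\frac{1-T_D(1-2v)}{2D^2v}\Big\}^2=\sum_q\Phi_qv^q,\qquad g(q)=1-\frac{\Phi_q\,q!}{(6D)^q}.$$
Since $\Phi(0)=1$, we have $g(0)=0$. The constants $c_0,c_1,B$ are chosen in Appendix A.

**Algorithm 1** (Ladder estimator).

1. Draw two independent Poisson variables of mean $n/4$. If their sum exceeds $n$, return $1/2$. Otherwise take consecutive pilot and main blocks of these sizes.
2. Let $\hat p_x$ be $4/n$ times the pilot count of stratum $x$. Call $x$ *heavy* if that count is at least $\log^4n$, and *light* otherwise.
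3. Let $N_{x,i}$ count the main-block observations of stratum $x$ in $I_i$. For each $j$ with $H_j\ge h_n$, let $U_{x,j}$ average $F_j-F_{j-1}$ over all choices of one such observation from each required cell. Put $U_{x,j}=0$ if a required cell is empty.
4. For light $x$, set $G_{x,j}=\prod_{i\in\mathcal I_j}g(N_{x,i})$.
5. For heavy $x$, put $J_x=\min\{J,1/\hat p_x\}$ and $\lambda=n\hat p_xw(H_j)$. Let $k=k_{x,j}$ be the least positive integer such that
$$\lambda\le Bk\{J_xs(H_j)\}^{-1/k}. \tag{3}$$
   - If $k\le c_0\lambda$, set $G_{x,j}=\prod_{i\in\mathcal I_j}\mathbf 1\{N_{x,i}\ge1\}$.
   - If $c_0\lambda<k<\ell+4$, set $G_{x,j}=0$.
   - Otherwise expand
   $$Q(u)=\sum_{q\in\mathbb N_0^{\mathcal I_j}:\ |q|\le k-\ell-4}\ \prod_{i\in\mathcal I_j}u_i\,e_{q_i}(u_i)$$
   in monomials. Obtain $G_{x,j}$ by replacing each $u_i^r$ with $(N_{x,i})_r/\bar\nu_i^{\,r}$. Here $(N)_r$ is the falling factorial and $\bar\nu_i=(n/4)\hat p_x\int_{I_i}a^\kappa da$.
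6. Put $\hat\tau_{x,j}=(4/n)N_{x,*}G_{x,j}U_{x,j}$. Return the projection of $\bar Y+\sum_{x,j}\hat\tau_{x,j}$ onto $[0,1]$.

The estimator $\hat\theta$ is the average of this output over the two Poisson draws.

**Algorithm 2** (Honest interval). Let $\bar R$ be the upper bound proved below for the risk of $\hat\theta$ over the class in use. Report $[\hat\theta-\bar R/\alpha,\ \hat\theta+\bar R/\alpha]\cap[0,1]$.

Markov's inequality gives uniform coverage $1-\alpha$. Every risk upper bound therefore also bounds $L^\star$, up to a constant.

## 5 Main statistical results

**Theorem 1** (Clamp frontier for any number of strata). *For all $n\ge3$, $J\ge1$ and $\delta\in(0,\bar\delta]$,*
$$c\,(r_n+\Psi^-+\Lambda^-)\ \le\ \mathcal R\ \le\ C\,(r_n+\Psi^++\Lambda^+).$$
*Algorithms 1 and 2 attain the upper bound. The ratio of the two bounds is at most $C(\log n)^{\max\{5,(\ell+4)/2\}}$.*

For fixed $J$, both sides have order $r_n$, because $M_k\le JM_1\le CJr_n$ and $\Lambda^+\le J\log^4n/n$. The lower bound $cr_n$ is proved with equal stratum masses. Theorem 1 therefore contains the rates in Theorems 1 and 2 of CausalSmith [2026], with constants free of $p_{\min}$.

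For smooth regressions the logarithmic gap disappears.

**Theorem 2** (Exact order).

*(a) If $\beta\ge\kappa+2$, then uniformly in $n,J,\delta$,*
$$\mathcal R\asymp n^{-1/2}+\delta^{\kappa+1}h_n^\beta+\delta^{\kappa+2}\min\Big\{1,\frac J{n\log n}\Big\}.$$

*(b) If $\beta>1$ and $\delta\ge\delta_0>0$, then, with constants depending also on $\delta_0$,*
$$\mathcal R\asymp n^{-\beta/(2\beta+1)}+\min\Big\{1,\frac J{n\log n}\Big\}.$$

The next result determines the minimax exponent along every path $(J_n,\delta_n)$.

**Theorem 3** (Phase diagram). *Uniformly in $n,J,\delta$,*
$$c\big(r_n+M_\infty e^{-C\sqrt{\log n}}\big)\le\mathcal R\le C(r_n+M_\infty),$$
*where $M_\infty$ is given by the following table.*

| Smoothness | $M_\infty$ |
|---|---|
| $\beta\le1$ | $\delta^{\kappa+1}\min\{\delta,\ J/(n\delta^\kappa)\}^\beta$ |
| $1<\beta<\kappa+2$ | $\min\{\delta^\beta J/n,\ \ \delta^{\kappa+2}(J/n)^{(\beta-1)/(\kappa+1)},\ \ \delta^{\kappa+2}\}$ |
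| $\beta\ge\kappa+2$ | $\delta^{\kappa+2}\min\{1,J/n\}$ |

At a fixed threshold, the subpolynomial factor can be identified.

**Theorem 4** (Fixed threshold). *Fix $\delta\in(0,\bar\delta]$ and $\gamma\in(2\beta/(2\beta+1),1)$, and let constants depend on them.*

*(a) For every $\beta>0$, $\mathcal R\to0$ over $\mathcal M_J$ if and only if $J=o(n\log n)$.*

*(b) Let $J\le n^\gamma$ and $\Gamma=J^{2\beta+1}/n^{2\beta}$. Consider either $\mathcal M_J$ with $\beta<1$, or $\mathcal M_J^{\rm bal}$ with any $\beta>0$. If $\Gamma\le1$, then $\mathcal R\asymp n^{-\beta/(2\beta+1)}$. If $\Gamma\ge1$, then*
$$\mathcal R=\Big(\frac Jn\Big)^\beta\exp\Big\{-2\sqrt{\beta\log(1/\rho)\log\Gamma}+O\big(\log(2+\log\Gamma)\big)\Big\}.$$
*For $\mathcal M_J$ with $\beta=1$, the same holds after adding a term of order $J/(n\log n)$.*

The ratio $c_+/c_-$ affects only constants when $J$ is fixed, but here it enters the rate.

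Since $(J/n)^\beta=n^{-\beta/(2\beta+1)}\Gamma^{\beta/(2\beta+1)}$ and the classes $\mathcal M_J$ are nested, Theorems 2 and 4 give the exact range of the fixed-strata rate.

| Class, with δ fixed | The rate $n^{-\beta/(2\beta+1)}$ is attainable if and only if |
|---|---|
| $\mathcal M_J$, $\beta\le1$ | $J=O(n^{2\beta/(2\beta+1)})$ |
| $\mathcal M_J$, $\beta>1$ | $J=O(n^{(\beta+1)/(2\beta+1)}\log n)$ |
| $\mathcal M_J^{\rm bal}$, any β, $J\le n^\gamma$ | $J=O(n^{2\beta/(2\beta+1)})$ |

## 6 Causal interpretation

Propositions 2 and 3 of CausalSmith [2026] concern any fixed $J$ and positive mass floor. They show that consistency, conditional exchangeability and continuity of the structural mean imply $\mathbb E[Y(\max\{A,\delta\})]=\theta_\delta(P)$. They also show that every observed law in the model is the margin of such a full-data law. Each member of $\mathcal M_J$ has a positive floor once its null strata are deleted. Theorems 1–4 therefore hold for the causal mean as well.

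## 7 Discussion, limitations, and open questions

The two transitions have different causes. For $\beta<1$, the worst case places narrow perturbations in strata of mass about $1/J$. For $\beta>1$, wider perturbations in smaller strata do more damage. Beyond width δ, a perturbation changes $\theta_\delta-\mathbb EY$ only through its slope on $[0,\delta]$, while its window gains mass like $h^{\kappa+1}$. Further widening then increases the error exactly when $\beta>\kappa+2$.

**Limitations.** The procedures use the class constants and $J$. Their numerical constants have not been optimized, and the interval is conservative.

**Open questions.** For $\beta<\kappa+2$, the general bounds leave a power of $\log n$ undetermined. The questions of adaptation and exact leading constants raised by CausalSmith [2026] are not addressed here.

# Appendices

## A Auxiliary results

We may assume that $n$ exceeds a constant. For smaller $n$, all rate quantities are bounded and $r_n\ge c$, so Lemma 6(a), which holds for every $n$, suffices.

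**Lemma 1** (Rate algebra).

*(a) $w(h)t(h)^{\kappa+1}\le2^\kappa\delta^{\kappa+1}$, and $\omega(h)^2/\{w(h)s(h)\}\le\delta^{\kappa+2}/h$.*

*(b) $\delta^{\kappa+2}/(nh_n)\le2^\kappa r_n^2$.*

*(c) $m_k(h)\le Cr_n$ if $k=1$, if $h\le h_n$, or if $Js(h)\le1$.*

*(d) The sum of $\omega(H_j)$ over any set of indices is at most $C$ times its largest term.*

*Proof.* For (a), use $\delta^\kappa\le w/h\le(2\delta)^\kappa$ when $h\le\delta$, and $h^\kappa\le w/h\le(2h)^\kappa$ when $h>\delta$.

The left side of (b) is at most $1/n$ if $h_n\ge\delta$. Otherwise it equals $\delta^{\kappa+2}h_n^{2\beta}(\delta+h_n)^\kappa\le2^\kappa r_n^2$.

In (c), $h\le h_n$ gives $\omega(h)\le r_n$. For $h>h_n$, we have $m_1\le\omega/\sqrt{nws}\le Cr_n$ by (a) and (b). If $Js\le1$, then $m_k\le m_1$.

For (d), consecutive terms have ratio at most $3^{1-\beta}$ when $\beta>1$. When $\beta\le1$, every $H_j$ is at most δ and the ratio is $3^{-\beta}$. ∎

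Write $b_x=P(X=x,A\le\delta)\asymp p_x\delta^{\kappa+1}$. Let $\mathbb E_x$ draw the points of Definition 3 independently from the laws of $(A,Y)$ given $X=x$ and $A\in I_i$. Put $\Delta_{x,j}=\mathbb E_x(F_j-F_{j-1})$.

**Lemma 2** (Telescoping). *We have $|F_j-F_{j-1}|\le Ct(H_j)$, $b_x|\Delta_{x,j}|\le Cp_x\omega(H_j)$, and*
$$\theta_\delta(P)=\mathbb EY+\sum_xb_x\sum_{j\ge0}\Delta_{x,j}.$$

*Proof.* In the variable $(a-\delta)/H_j$, the nodes of $\mathsf P_j$ lie in $[0,1]$ and are at least $3^{-\ell}/2$ apart. The Lagrange basis polynomials and their derivatives are therefore bounded on $[-1,0]$. This gives $|F_j-y_*|\le Ct(H_j)$, and hence the first claim.

Given the nodes, the mean of $\mathsf P_j$ is the Taylor polynomial of $\mu_x$ at δ plus the interpolant of values bounded by $LH_j^\beta$. If $H_j\le\delta$, this gives $|\mathbb E_xF_j-\mu_x(\delta)|\le CH_j^\beta$. If $H_j>\delta$, which requires $\beta>1$, it gives the bound $L\delta^\beta+CH_j^{\beta-1}\delta$. In both cases
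$$|\mathbb E_xF_j-\mu_x(\delta)|\le CH_j^\beta t(H_j).$$
We also have $|\mathbb E_xF_{-1}-\mu_x(\delta)|\le CH_0^\beta t(H_0)$. For $\beta\le1$ this follows from Assumption 2. For $\beta>1$ it follows from the display and the first claim, since $H_0$ is constant.

Taking differences bounds $\Delta_{x,j}$. Finally, $\theta_\delta-\mathbb EY=\sum_xb_x\{\mu_x(\delta)-\mathbb E_xF_{-1}\}$, and the series telescopes. ∎

To analyze Algorithm 1, extend the sample to an infinite sequence and ignore the truncation in step 1. This changes the output with probability at most $e^{-cn}$, and it makes the two blocks independent Poisson processes. Averaging over the Poisson draws can only reduce the risk.

Let $\mathcal E$ be the event that every heavy stratum has $|\log(\hat p_x/p_x)|\le1/\log n$ and every light stratum has $np_x\le12\log^4n$. At most $n$ strata have $np_x/4\ge\frac12\log^4n$. By Chernoff's bound, each of them violates the accuracy requirement with probability at most $2e^{-c\log^2n}$. Any other stratum is heavy with probability at most $np_xe^{-c\log^4n}$, because $P(N\ge r)\le(\mathbb EN)P(N\ge r-1)$ for Poisson $N$ and $r\ge1$. Hence $P(\mathcal E^c)\le1/n$, whatever $J$ is.

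From now on, condition on a pilot in $\mathcal E$. The counts $N_{x,i}$, $i\in\mathcal I_j$, are independent Poisson variables with means $\nu_i\asymp np_xw(H_j)$. Every weight $G_{x,j}$ vanishes when one of these counts is zero. Given positive counts, $U_{x,j}$ has mean $\Delta_{x,j}$. Therefore
$$\mathbb E\hat\tau_{x,j}=b_x\Delta_{x,j}\,\mathbb EG_{x,j},\qquad \mathbb E\hat\tau_{x,j}^2\le Ct(H_j)^2(b_x^2+b_x/n)\,\mathbb EG_{x,j}^2. \tag{4}$$

**Lemma 3** (Heavy weights). *For small $c_0$ and then large $B$, every heavy $x$ satisfies, with $k=k_{x,j}$,*
$$|1-\mathbb EG_{x,j}|\le Ck^{\ell+1}\rho^k,\qquad \operatorname{Var}\hat\tau_{x,j}\le C\frac{p_x\delta^{\kappa+2}}{nH_j}+J_x\{p_x\omega(H_j)\rho^k\}^2 .$$

*Proof.* Suppress the indices and the argument $H_j$. Choose $c_0$ so that $\nu_i\ge c_0\lambda\log(1/\rho)$ for all $i\in\mathcal I_j$.

*Indicator weight.* Here $1-\mathbb EG\le\sum_ie^{-\nu_i}\le C\rho^k$. Given positive counts, the Efron–Stein inequality bounds the variance of $U$ by $Ct^2(1/N_*+\sum_i1/N_i)$. Moreover, $\mathbb E[\mathbf 1\{N_i\ge1\}/N_i]\le2/\nu_i$ and $\operatorname{Var}G\le\sum_i1/\nu_i$. The law of total variance gives
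$$\operatorname{Var}\hat\tau\le Ct^2\Big(\frac{b_x}n+\frac{b_x^2}{np_xw}\Big)\le C\frac{p_x\delta^{\kappa+2}}{nH_j},$$
where the last step uses $t^2\le\min\{1,\delta/H_j\}$ and $w\ge H_j\delta^\kappa$.

*Zero weight.* Both claims are immediate because $k<\ell+4$.

*Polynomial weight.* Here $k\ge4$ and $(k-1)/\lambda\ge c_0/2$. Minimality in (3) gives
$$\{B(k-1)/\lambda\}^{k-1}<J_xs\le n. \tag{5}$$
For $B\ge2e/c_0$, this implies $k\le1+\log n$.

We have $\mathbb EG=Q(u)$ at the point $u_i=\nu_i/\bar\nu_i$, and these coordinates lie in $[c_-e^{-1/\log n},c_+e^{1/\log n}]$. For this interval, $\varrho\le\rho(1+C/\log n)$. Multiplying the expansions (2) over the at most $\ell+2$ cells gives
$$|1-Q(u)|\le C\sum_{r>k-\ell-4}(r+1)^{\ell+1}\varrho^r\le Ck^{\ell+1}\rho^k .$$

The polynomial $Q$ has degree at most $k-2$. By the Chebyshev recurrence, its absolute coefficients sum to at most $C^k$. For Poisson $N$ with mean ν,
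$$\mathbb E(N)_r^2=\sum_{i=0}^r\binom ri^2i!\,\nu^{2r-i}\le(\nu^2+r\nu)^r .$$
Minkowski's inequality thus gives $\mathbb EG^2\le C^k(1+k/\lambda)^{k-2}$.

By Lemma 1(a), $nb_x\ge c\lambda t^{\kappa+1}$. Hence $t^2(b_x^2+b_x/n)\le C(p_x\omega)^2s^{-1}(1+1/\lambda)$. Now (4) and (5) yield
$$\mathbb E\hat\tau^2\le\frac{(p_x\omega)^2}{s}\Big\{\frac{C_1(k-1)}\lambda\Big\}^{k-1}\le J_x(p_x\omega)^2(C_1/B)^{k-1},$$
with $C_1$ independent of $B$. Taking $B\ge\max\{1,C_1\rho^{-4}\}$ completes the proof. ∎

**Lemma 4** (Light weights). *For small $c_1$, every light $x$ satisfies $\mathbb EG_{x,j}^2\le Cn^{1/10}$ and*
$$|1-\mathbb EG_{x,j}|\le C\min\big[1,\{np_xw(H_j)\log n\}^{-2}\big].$$

*Proof.* The polynomial Φ has degree below $2D$, and its absolute coefficients sum to at most $C^D$. Hence $|g|\le1+C^D$, which gives the first claim for small $c_1$.

For Poisson $N$ with mean $\nu=6Dv$, we have $1-\mathbb Eg(N)=e^{-\nu}\Phi(v)$. If $v=\sin^2\vartheta\le1$, then
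$$\Phi(v)=\Big\{\frac{\sin D\vartheta}{D\sin\vartheta}\Big\}^4\le\min\{1,(D^2v)^{-2}\}.$$
If $v>1$, then $\Phi(v)\le(16v^2)^D\le e^{\nu/2}$ and $\nu>D$. In both cases $0\le1-\mathbb Eg(N)\le\min\{1,C(D\nu)^{-2}\}$. Multiplying over the independent cells proves the second claim. ∎

The remaining two lemmas serve the lower bounds.

**Lemma 5** (Signed prior). *Let $0<z_-<z_+$ and $k\ge1$, and let $\varrho$ be the ratio in (2) for this interval. There is a finitely supported pair $(z,\sigma)\in[z_-,z_+]\times\{\pm1\}$ such that*
$$\mathbb E\sigma\ge\varrho^k,\qquad \mathbb E[\sigma z^r]=0\ \ (1\le r\le k),\qquad \mathbb Ez\le2kz_-.$$

*Proof.* Under a law $\mathbb U$, let $i$ be uniform on $\{0,\dots,2k-1\}$, and put
$$\sigma=(-1)^i,\qquad z=\frac{z_++z_-}2-\frac{z_+-z_-}2\cos\frac{\pi i}k.$$
Discrete orthogonality gives $\mathbb U[\sigma z^r]=0$ for $0\le r<k$. With (2), it also gives
$$\frac{\mathbb U[\sigma/z]}{\mathbb U[1/z]}=\frac{2\varrho^k}{1+\varrho^{2k}}.$$
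The atom $i=0$ shows that $\mathbb U[1/z]\ge1/(2kz_-)$. Reweighting $\mathbb U$ in proportion to $1/z$ gives the required law. ∎

Fix a smooth function $\zeta:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\zeta(0)=1$. For $h\le1$ and $v=(a-\delta)/h$, put
$$\phi_1(a)=\epsilon h^\beta\zeta(v),\qquad\phi_2(a)=\epsilon h^\beta v\zeta(v).$$
Their ℓth derivatives are $(\beta-\ell)$-Hölder with constant $C\epsilon$. For a small constant $\epsilon\le1/8$, the functions $\frac12\pm\phi_1$ and $\frac12\pm\phi_2$ therefore satisfy Assumption 2. Let $\alpha_0=(1-2\alpha)/12$.

**Lemma 6** (Testing).

*(a) $\mathcal R\ge cr_n$, even when all stratum masses equal $1/J$.*

*(b) Let $(f,\phi)$ be a random pair with finitely many values. Suppose $f$ is a nonnegative multiple of a density satisfying Assumption 1, and $\frac12\pm\phi$ satisfy Assumption 2. Let $\mathbb Q_\pm$ be the mixture law of a Poisson process on $[0,1]\times\{\pm1\}$ with intensity $nf(a)\{1\pm2y\phi(a)\}$. Put $Z=\int_0^1f(a)\phi(a\vee\delta)\,da$. If $1\le J'<J$ and*
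$$J'\,\mathbb E\!\int\! f\le C,\qquad J'\,\mathbb EZ^2\le Cr_n^2,\qquad \mathrm{TV}(\mathbb Q_+^{\otimes J'},\mathbb Q_-^{\otimes J'})\le\alpha_0, \tag{6}$$
*then $\mathcal R\ge cJ'\,\mathbb EZ$.*

*Proof.* Suppose two priors induce sample laws within total variation $2\alpha_0$. Suppose also that $\pm(\theta_\delta-\frac12)\ge d$ with probability at least $1-2\alpha_0$ under the respective priors. Under one of them, any estimator errs by at least $d$ with probability at least $\frac12-3\alpha_0$. Under the plus prior, any honest interval contains $[\frac12-d,\frac12+d]$ with probability at least $1-2\alpha-6\alpha_0$. Hence $\mathcal R\ge cd$.

(a) Use $\pi_x(a)=(\kappa+1)a^\kappa$ and Bernoulli outcomes with means $\frac12\pm(\epsilon n^{-1/2}+\phi_1)$, where $h=h_n$. The Kullback–Leibler divergence between the samples is at most $C\epsilon^2\{1+nh_n^{2\beta}w(h_n)\}=2C\epsilon^2$. For small ε, Pinsker's inequality lets us take $d=\epsilon r_n$.

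(b) By (a), we may assume that $J'\mathbb EZ$ exceeds a large multiple of $r_n$. Give $J'$ strata independent copies $(f_x,\phi_x)$. Add one stratum with $f=(\kappa+1)a^\kappa$ and $\phi=0$. The total mass $m=1+\sum_x\int f_x$ is at least one. Normalize by $m$ and use Bernoulli outcomes with means $\frac12\pm\phi_x$.

The resulting laws lie in $\mathcal M_J$ and have $\theta_\delta=\frac12\pm m^{-1}\sum_xZ_x$. By (6) and the Chebyshev and Markov inequalities, $m^{-1}\sum_xZ_x\ge cJ'\mathbb EZ$ with probability at least $1-2\alpha_0$.

The combined Poisson process has mean size at least $2n$, so it has at least $n$ points except with probability $e^{-cn}$. A randomly ordered selection of $n$ of them, with $Y=(1+y)/2$, is an independent sample from the normalized law. The two sample mixtures are thus within total variation $\alpha_0+2e^{-cn}\le2\alpha_0$. ∎

## B Proofs of the main results

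### Proof of Theorem 1

**1. Upper bound: heavy strata.** The error of $\bar Y$, the exceptional events and the omitted levels $H_j<h_n$ together contribute at most $Cr_n$, by Lemmas 1(d) and 2. It remains to bound the conditional bias and variance of $\sum\hat\tau_{x,j}$. Different strata contribute independently.

Let $x$ be heavy and $k=k_{x,j}$. From (3), $J_x\le J$ and $J_x\hat p_x\le1$, we obtain
$$J_x\hat p_x\le\min\Big\{1,\ Bk\frac{J\{Js(H_j)\}^{-1/k}}{nw(H_j)}\Big\},\qquad\text{so}\qquad p_x\omega(H_j)\le\frac{CkM_k}{J_x}. \tag{7}$$
Group the levels by their value of $k_{x,j}$ and apply Lemma 1(d) within each group. This gives
$$\sum_jp_x\omega(H_j)\,k_{x,j}^{\ell+1}\rho^{k_{x,j}}\le C\Psi^+/J_x .$$
By (4) and Lemmas 2 and 3, the bias of $\sum_j\hat\tau_{x,j}$ is at most $C\Psi^+/J_x$. By Lemmas 3 and 1(b), its standard deviation is at most
$$C\sum_{j:H_j\ge h_n}\Big(\frac{p_x\delta^{\kappa+2}}{nH_j}\Big)^{1/2}+\frac{C\Psi^+}{\sqrt{J_x}}\le C\sqrt{p_x}\,r_n+\frac{C\Psi^+}{\sqrt{J_x}}.$$
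Over heavy strata, $\sum_x1/J_x\le\sum_x(1/J+\hat p_x)\le C$. Their total contribution is therefore at most $C(r_n+\Psi^+)$.

**2. Upper bound: light strata.** Let $x$ be light with $p_x>0$. Put $\chi_j=np_xw(H_j)\log n$ and $p_j'=p_x\min\{1,1/\chi_j\}$. On $\mathcal E$, the definition of $\Lambda^+$ gives $\omega(H_j)\min\{1,Jp'_j\}\le C\Lambda^+$. Hence
$$p_j'\,\omega(H_j)\le C\Lambda^+(p_x+1/J).$$
By Lemma 4, the bias at level $j$ is at most $Cp_j'\omega(H_j)\min\{1,1/\chi_j\}$. Sum the levels with $\chi_j\le1$ by Lemma 1(d), and the others by using $\chi_j\ge3\chi_{j+1}$. Summing over $x$ then bounds the total bias by $C\Lambda^+$.

For the variance, put $\upsilon=\delta^{\kappa+1}\min\{1,J/(n\log n)\}$. There are $O(\log n)$ levels. The light strata satisfy $b_x\le C\log^4n/n$ and $\sum b_x\le C\upsilon\log^5n$. By (4) and Lemma 4, their total variance is at most $Cn^{-7/8}\upsilon$.

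If $\upsilon\le n^{-1/8}$, this is at most $C/n$. Otherwise $\Lambda^-\ge\delta\upsilon\ge\upsilon^2\ge n^{-1/4}$, so it is at most $C(\Lambda^-)^2$. Since $w\le2^\kappa$, we have $\Lambda^-\le C\Lambda^+$. This proves the upper bound.

**3. A family of priors.** If $J=1$, then $\Psi^-+\Lambda^-\le Cr_n$ and Lemma 6(a) suffices. Assume $J\ge2$.

Call $h$ *narrow* if $h\le\delta/2$, and *wide* if $\delta\le h\le1$. In the wide case, take independent uniform variables $\xi\in\{\pm1\}$ and $\iota\in\{1,2\}$, and put
$$\psi_1(a)=\frac{\delta-a}{h}\mathbf 1\{a\le\delta\},\qquad\psi_2(a)=\mathbf 1\{a\le\delta\}.$$
Then $|\psi_\iota|\le1$ and
$$\psi_1\phi_1+\psi_2\phi_2=0. \tag{8}$$
In the narrow case, set $\xi=\iota=1$ and $\psi_1=0$.

Let $(z,\sigma)$ be independent of $(\xi,\iota)$, with $z\ge0$, $\sigma=\pm1$ and
$$\mathbb E[\sigma z^r]=0\ \text{ for }2\le r\le k,\ \text{ and also for }r=1\text{ in the narrow case.} \tag{9}$$
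Take $p>0$, $\eta\in(0,\frac12]$ and an interval $W\subseteq[0,1]$ containing $[\delta-h,\delta+h]\cap[0,1]$. Define
$$\phi=\sigma\xi\phi_\iota,\qquad f(a)=\begin{cases}p\,z\,a^\kappa\{1+\eta\xi\psi_\iota(a)\},&a\in W,\\ p(\kappa+1)a^\kappa,&a\notin W.\end{cases}$$
Since $\phi_1(\delta)=\epsilon h^\beta$ and $\phi_2(\delta)=0$, direct integration gives
$$\mathbb EZ=\begin{cases}\epsilon p\,h^\beta(\delta-h)^{\kappa+1}\,\mathbb E\sigma,&\text{narrow},\\[4pt] \dfrac{\epsilon\eta p\,\omega(h)\,\mathbb E[\sigma z]}{2(\kappa+1)(\kappa+2)},&\text{wide}.\end{cases} \tag{10}$$

Outside $W$, the process is independent of the rest and has the same law under both signs. On $W\times\{\pm1\}$, let $\varpi$ be the product of $np\,a^\kappa da$ and counting measure. Write λ for its total mass, and $\bar\psi_\iota$ for the $\varpi$-average of $\psi_\iota$. With respect to $\varpi^{\otimes r}/r!$, the density of $\mathbb Q_\pm$ on $r$-point configurations in $W$ is
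$$q_\pm=\mathbb E\Big[e^{-\lambda z(1+\eta\xi\bar\psi_\iota)}z^r\prod_{i\le r}\{1+\eta\xi\psi_\iota(a_i)\}\{1\pm2y_i\sigma\xi\phi_\iota(a_i)\}\Big].$$
Expanding the exponential gives
$$q_+-q_-=\sum_{l\ge0}\frac{(-\lambda)^l}{l!}\,\mathbb E[\sigma z^{l+r}]\,\Theta_{l,r}, \tag{11}$$
where
$$\Theta_{l,r}=\mathbb E\Big[\xi(1+\eta\xi\bar\psi_\iota)^l\prod_i\{1+\eta\xi\psi_\iota(a_i)\}\Big(\prod_i\{1+2y_i\phi_\iota(a_i)\}-\prod_i\{1-2y_i\phi_\iota(a_i)\}\Big)\Big].$$
We have $\Theta_{l,0}=0$. In the wide case, (8) also gives $\Theta_{0,1}=0$. Together with (9), this shows that only terms with $l+r>k$ survive in (11).

In both cases $|\Theta_{l,r}|\le C^{l+r}h^\beta$. In the wide case, averaging over ξ improves this bound by the factor $\max_\iota|\bar\psi_\iota|+\sum_i\mathbf 1\{a_i\le\delta\}$. There $W\supseteq[0,h]$, so $[0,\delta]$ carries at most a fraction $t(h)^{\kappa+1}$ of $\varpi$. Consequently, in both cases,
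$$\int\Theta_{l,r}^2\,d\varpi^{\otimes r}\le C^{l+r}\lambda^rs(h). \tag{12}$$

**4. The term $\Lambda^-$.** Put $k=\lceil4\log n\rceil$ and apply Lemma 5 on $[k^{-2},1]$. For this interval, $\varrho^k=\{(k-1)/(k+1)\}^k\ge1/9$. Given the resulting pair $(z',\sigma)$, set $z=z'$ with probability $k^{-2}/z'$, and $z=0$ otherwise. Then (9) holds in the wide case, and
$$\mathbb Ez=k^{-2},\qquad\mathbb E[\sigma z]\ge k^{-2}/9,\qquad\mathbb Ez^2\le2k^{-3}.$$

Take $h=\delta$ if $\beta\le1$ and $h=1$ otherwise, so that $\omega(h)=\omega^*$. Take $W=[0,1]$, $p=c_2k/n$ and $J'=\min\{J-1,nk\}$. For a small constant η, each nonzero $f$ is proportional to a density satisfying Assumption 1.

Since $|Z|\le\int f\le2pz$, we have $J'\mathbb E\int f\le C$ and $J'\mathbb EZ^2\le C/n$. Also $\lambda\le2c_2k$. For small $c_2$, (11) gives
$$\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le\sum_{l+r>k}\frac{(C\lambda)^{l+r}}{l!\,r!}=\sum_{N>k}\frac{(2C\lambda)^N}{N!}\le e^{-k}\le n^{-4}.$$
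Thus (6) holds. Lemma 6 and (10) give $\mathcal R\ge cJ'\omega^*/(nk)\ge c\Lambda^-$.

**5. The term $\Psi^-$.** Fix $k$ and $h$. We must show that $\mathcal R\ge ck^{-1}\rho^km_k(h)$.

For $\delta/2<h<\delta$, we have $m_k(h)\le Cm_k(\delta)$. We may therefore take $h$ to be narrow or wide. By Lemmas 1(c) and 6(a), we may also assume $k\ge2$, $h\ge h_n$ and $S:=Js(h)\ge1$. Put $\eta=c_3/k$ for a small constant $c_3$.

*Case $w(h)>\eta$.* Here $h\ge c/k$, and $m_k(h)\le\omega^*\min\{1,CkJS^{-1/k}/n\}$. If $J\delta^{\kappa+1}\le\sqrt n$, this is at most $Ckn^{-1/2}$. Otherwise $t(h)\ge\delta$ gives $S\ge\sqrt n\,(c/k)^{2\beta}$, so
$$S^{-1/k}\le Cn^{-1/(2k)}\le Ck/\log n.$$
Either way, $m_k(h)\le Ck^2(r_n+\Lambda^-)$. Since $k\rho^k$ is bounded, step 4 and Lemma 6(a) finish this case.

*Case $w(h)\le\eta$.* Take
$$W=[\delta-h,\delta+h]\cap[0,1],\qquad J'=J-1,\qquad p=c_4\min\Big\{\frac1J,\frac{S^{-1/k}}{nw(h)}\Big\}.$$
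Apply Lemma 5 with $z_\pm=c_\pm\exp\{\mp2(1+4c_+)\eta\}$. For small $c_3$, we have $\varrho\ge\rho(1-C\eta)$, and hence $\varrho^k\ge c\rho^k$. In the wide case, reweight this law in proportion to $1/z$, which gives $\mathbb E[\sigma z]\ge z_-\varrho^k$. Condition (9) holds in both cases.

Since $\int_Wa^\kappa da\le2w(h)$, we have $|\int f/p-1|\le4c_+\eta$. The normalized density satisfies Assumption 1 on $W$ by the choice of $z_\pm$. It does so off $W$ because $c_-<\kappa+1<c_+$ and $c_3$ is small.

The first condition in (6) holds because $p\le1/J$. For the second, use $|Z|\le Cp\{\delta^{\kappa+1}+w(h)\}$, $p\le1/\{nw(h)\}$ and $h\ge h_n$:
$$J'\mathbb EZ^2\le C\Big\{\frac{\delta^{2\kappa+2}}{nw(h)}+\frac{w(h)}n\Big\}\le Cr_n^2 .$$

For the third, note that $\lambda\le4c_4S^{-1/k}\le4c_4$ and $q_\pm\ge c^{r+1}$. By (11), (12) and Minkowski's inequality, the squared Hellinger distance satisfies
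$$\mathsf H^2(\mathbb Q_+,\mathbb Q_-)\le Cs(h)\sum_{r\ge1}\frac{(C\lambda)^r}{r!}\Big\{\sum_{l\ge(k-r)_+}\frac{(C\lambda)^l}{l!}\Big\}^2\le Cs(h)(C\lambda)^k, \tag{13}$$
provided $C\lambda\le1$. Thus $J'\mathsf H^2\le C(4Cc_4)^k$, which gives the third condition for small $c_4$.

Lemma 6 and (10) now yield $\mathcal R\ge ck^{-1}\rho^kJp\,\omega(h)=cc_4k^{-1}\rho^km_k(h)$.

**6. Ratio of the bounds.** By definition, $\Lambda^+\le\Lambda^-\log^5n$. If $J\ge n^2$, then $\Psi^+\le C\omega^*=C\Lambda^-$.

Otherwise, let $K$ be the least positive integer with $K^2\log(1/\rho)\ge2\log J$. Then $K\le C\sqrt{\log n}$. Since $s\le1$, every $k>K$ satisfies
$$M_k\le J^{1/K-1/k}M_K\le\rho^{-(k-K)/2}M_K.$$
Summing separately over $k\le K$ and $k>K$ gives $\Psi^+\le CK^{\ell+4}\Psi^-$. ∎

### Proof of Theorem 2

We have $\omega/w\le\delta h^{\beta-1}$ for $h\le\delta$, and $\omega/w\le\delta^{\kappa+2}h^{\beta-\kappa-2}$ for $h\ge\delta$. In both parts of the theorem, $\omega^*=\delta^{\kappa+2}$, and therefore
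$$\omega(h)/w(h)\le C\omega^*\min\{1,h/\delta\}^{\beta-1}.$$
This gives $\Lambda^+\le C\Lambda^-$. By Theorem 1, it now suffices to prove $m_k(h)\le Ck(r_n+\Lambda^-)$.

By Lemma 1(c), we may assume $S=Js(h)\ge1$. The last display and Lemma 1(a) give
$$m_k(h)\le C\omega^*\min\Big\{1,\frac Jn\min(1,h/\delta)^{\beta-1}S^{-1/k}\Big\},\qquad m_k(h)^2\le\frac{S\delta^{\kappa+2}}{nh}. \tag{14}$$
Put $g_n=(\log n)^{1/(\beta-1)}$. The first bound settles the cases $J\le\sqrt n$ and $h\le\delta/g_n$. If $h>\delta/g_n$ and $S\delta g_n\le1$, the second bound gives $m_k(h)\le n^{-1/2}$.

In the remaining case, $J>\sqrt n$, $h>\delta/g_n$ and $\delta>1/(Sg_n)$. Then
$$S\ge\sqrt n\,(\delta/g_n)^{2\beta}\delta^{\kappa+1}\ge\sqrt n\,g_n^{-2\beta}(Sg_n)^{-(2\beta+\kappa+1)}.$$
Hence $S\ge n^c$, and $S^{-1/k}\le Ck/\log n$. The first bound in (14) now gives $m_k(h)\le Ck\Lambda^-$. ∎

### Proof of Theorem 3

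Put $m_\infty(h)=\omega(h)\min\{1,J/(nw(h))\}$ and $u=J/n$. Up to constants,
$$m_\infty(h)\asymp\begin{cases}\min\{\delta^{\kappa+1}h^\beta,\ u\delta h^{\beta-1}\},&h\le\delta,\\ \delta^{\kappa+2}\min\{h^{\beta-1},\ uh^{\beta-\kappa-2}\},&h\ge\delta.\end{cases}$$
In the three rows of the table, the right side is maximized at, respectively,
$$h=\min\{\delta,u\delta^{-\kappa}\},\qquad h=\min\{1,\max(\delta,u^{1/(\kappa+1)})\},\qquad h=1.$$
Substitution gives $\sup_hm_\infty(h)\asymp M_\infty$.

The upper bound follows from $m_k\le\max\{m_1,m_\infty\}$ and $\Lambda^+\le\sup_hm_\infty(h)$. For the lower bound when $J\le n^2$, use $m_k\ge J^{-1/k}m_\infty$ with $k=\lceil\sqrt{\log n}\rceil$. When $J>n^2$, use $\Lambda^-=\omega^*\ge cM_\infty$. ∎

### Proof of Theorem 4

With δ fixed, we have $w\asymp h$, $\omega\asymp h^\beta$ and $s\asymp h^{2\beta}$. Define
$$h_{n,k}=(J^{k-1}/n^k)^{1/(k+2\beta)}=(J/n)\,\Gamma^{-1/(k+2\beta)}.$$
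Uniformly in $k$,
$$m_k(h)\asymp h^\beta\min\{1,(h_{n,k}/h)^{1+2\beta/k}\}. \tag{15}$$

**Part (a).** Necessity follows from $\mathcal R\ge c\Lambda^-$. Conversely, suppose $J=o(n\log n)$. Then $\Lambda^+\le C\{J/(n\log n)\}^{\min(\beta,1)}\to0$. For each fixed $k$, $h_{n,k}\to0$, so $M_k\to0$ by (15). Since $M_k\le1$, dominated convergence gives $\Psi^+\to0$.

**Part (b).** We first show that, apart from the terms $\Lambda^\pm$ for the class $\mathcal M_J$,
$$c\Big(r_n+\max_{k\le\log n}k^{-1}\rho^kh_{n,k}^\beta\Big)\le\mathcal R\le C\Big(r_n+\sum_{k\ge1}k^{\ell+2+\beta}\rho^kh_{n,k}^\beta\Big). \tag{16}$$

*The class $\mathcal M_J$ with $\beta\le1$.* The right side of (15) is maximized at $h=h_{n,k}\le1$. Thus $M_k\asymp h_{n,k}^\beta$, and Theorem 1 gives (16). If $\beta=1$, then $\Lambda^\pm\asymp J/(n\log n)$. If $\beta<1$, then $\Lambda^+\le J\log^4n/n\le C(J/n)^\beta n^{-c}$, which is negligible compared with the claimed rates.

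*The balanced class, upper bound.* On $\mathcal E$, every stratum is heavy and $J_x\hat p_x\ge c$. The first inequality in (7) then forces $H_j\le Ckh_{n,k}$ for $k=k_{x,j}$. Hence $p_x\omega(H_j)\le Ck^\beta h_{n,k}^\beta/J_x$. Using this in place of the second inequality in (7), step 1 gives the upper bound in (16).

*The balanced class, lower bound.* If $k=1$ or $\Gamma\le1$, then $h_{n,k}^\beta\le h_{n,1}^\beta\asymp r_n$, and Lemma 6(a) applies.

Otherwise, use the narrow prior of step 5 with $p=1/J$ and $h=c_5h_{n,k}\le n^{\gamma-1}$. For large $n$ and $k\le\log n$, we have $h\le\delta/2$ and $w(h)\le\eta$. Because $|J\int f-1|\le4c_+\eta$, every normalized stratum mass is at least $1/(4J)$.

The first condition in (6) is immediate. The second holds because $J'\mathbb EZ^2\le C/J\le Cr_n^2$ when $\Gamma\ge1$. For the third, $\lambda\le Cnh/J\le Cc_5$, so (13) gives
$$J'\mathsf H^2\le CJh_{n,k}^{2\beta}\,(Cc_5\,nh_{n,k}/J)^k=C(Cc_5)^k.$$
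For small $c_5$, Lemma 6 and (10) yield $\mathcal R\ge c\rho^kh_{n,k}^\beta$. This completes the proof of (16).

*Evaluation of (16).* If $\Gamma\le1$, both sides have order $r_n$. If $\Gamma\ge1$, put $v=k+2\beta$ and $v_*=\sqrt{\beta\log\Gamma/\log(1/\rho)}$. Then
$$\rho^kh_{n,k}^\beta=\rho^{-2\beta}(J/n)^\beta\,\rho^{\,v+v_*^2/v}.$$
The exponent $v+v_*^2/v$ is always at least $2v_*$. It is at most $2v_*+1+2\beta$ for the least $k\ge1$ with $v\ge v_*$, and this $k$ satisfies $k\le1+v_*\le\log n$.

For $v>4v_*$, we have $\rho^v\le\rho^{2v_*}\rho^{v/2}$, so these terms form a summable tail. The term $k=1$ has order $r_n$. Both sides of (16) therefore lie within a factor $C(1+v_*)^C$ of $(J/n)^\beta\rho^{2v_*}$, which is the stated formula. ∎
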